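# One Lineage Experiment Determines the Growth Penalty of Unbalanced Dynamic Optimal Transport, Unless It Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced dynamic optimal transport (UDOT) expresses beliefs about proliferation and apoptosis through a growth penalty $\Psi$, which current solvers take as an input. We ask whether $\Psi$ is determined by lineage tracing, which reveals where each clone ends and how large it becomes, but not its path. We answer this for real-analytic convex penalties. In dimension at least two, one generic experiment, observed on an arbitrarily small ball, determines every non-quadratic $\Psi$ up to a linear term that affects no optimal flow. This holds even if clone sizes are known only up to a common factor, and that factor is then determined too. The penalties $\delta^2(g-g_0)^2$ are the only exceptions: the data determine $\delta$, but say nothing about the preferred rate $g_0$ or the common factor. We also prove that a generic fate map of a non-quadratic penalty is not an optimal map for any regular radial cost. In dimension one, every non-quadratic penalty can be mistaken for Wasserstein–Fisher–Rao (WFR).

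## 1 Introduction

UDOT connects two snapshots of a cell population by the flow that minimizes kinetic energy plus a penalty $\Psi(g)$ on the growth rate. Ying et al. (2026a) introduced SUDO, a simulation-free solver for general convex $\Psi$. They found that a proliferation-only penalty predicts barcode-derived fates and growth rates better than the quadratic WFR penalty. They also proposed learning $\Psi$ from lineage data as future work.

That proposal raises a prior question: **can two different growth penalties send every cell to the same fate, with the same relative clone sizes?**

Three things make the question difficult. Barcodes record only the endpoints of a trajectory, whereas $\Psi$ acts along the whole of it. The cost of a clone depends nonlinearly on $\Psi$, through a variational problem with no general closed form. Finally, the two snapshots are sampled at unknown depths, so total population growth is often not measured.

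We show that two penalties fitting the same data have the same endpoint potentials, up to scaling and shifts. Each penalty conserves its own energy, so each inherits a second conservation law from the other. We then prove that such a law forces the penalty to be quadratic. Our contributions are as follows.

- We classify all pairs of analytic penalties that explain one nondegenerate lineage experiment, allowing an unknown sampling depth (Theorem 5.1). Any other penalty is refuted by two clones (Corollary 5.2).
- We describe the exceptional family by an explicit change of clock (Proposition 5.3).
- We prove that only quadratic penalties have nondegenerate fate maps that are optimal for a radial cost (Theorem 5.4). The entropy-transport form of WFR therefore extends to no non-quadratic analytic penalty.
- We show that nondegeneracy is generic in dimension at least two, and that identifiability fails in dimension one (Proposition 5.5 and Theorem 5.6).

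## 2 Related works

### 2.1 Unbalanced Optimal Transport

Chizat et al. (2018a,b) and Liero et al. (2018) developed WFR, its static forms and the Hamilton–Jacobi dual of UDOT. Cao et al. (2026) extended the equivalence between static and dynamic forms. Baradat and Lavenant (2021) derived non-quadratic penalties from branching Brownian motion, and Sun et al. (2025) built a solver on the first-order conditions. The characteristic equations below are the standard ones for this dual problem.

### 2.2 Invariances of WFR

Laschos and Mielke (2019) found the scaling law of WFR under changes of total mass. Ying et al. (2026b) solved the Euler–Lagrange equation for quadratic polynomial penalties. Proposition 5.3 links these facts through the classical lens transform of the harmonic oscillator (Niederer, 1973). The new result is the converse, that no other ambiguity exists.

### 2.3 Inverse Optimal Transport

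Static costs have been estimated from observed plans (Stuart and Wolfram, 2020), from entropic unbalanced plans (Andrade et al., 2025) and from barcodes (Chen et al., 2026). González-Sanz et al. (2023) identify balanced costs using optimal potentials, or optimal values over an open set of marginals. Closest to our question, Schmitzer and Wirth (2019) show for Wasserstein-1-type models that the full static discrepancy determines the dynamic growth penalty. We observe no values or potentials, and only one pair of marginals. We know of no earlier identifiability theorem for $\Psi$ from lineage data.

## 3 Preliminaries

**UDOT.** For finite measures $\mu_0,\mu_1$ on $\mathbb R^n$, the problem is

$$
\inf\ \frac12\int_0^1\!\!\int\big(|u|^2+\Psi(g)\big)\,\mathrm d\rho_t\,\mathrm dt
\quad\text{s.t.}\quad \partial_t\rho+\nabla\cdot(\rho u)=\rho g,\ \ \rho_0=\mu_0,\ \ \rho_1=\mu_1. \tag{1}
$$

**Travelling Dirac and Static Form.** A *path* is an absolutely continuous map $(x,m):[0,1]\to\mathbb R^n\times(0,\infty)$. Its action is

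$$
\mathcal A=\frac12\int_0^1\big(|\dot x|^2+\Psi(\dot m/m)\big)m\,\mathrm dt .
$$

Let $c(d,r)$ be the infimum of $\mathcal A$ subject to $|x(1)-x(0)|=d$, $m(0)=1$ and $m(1)=r$. A minimizer of finite action is a *travelling Dirac*. The static form of (1) is

$$
\inf_{\gamma_0,\gamma_1}\int c\Big(|x-y|,\frac{\mathrm d\gamma_1}{\mathrm d\gamma_0}\Big)\,\mathrm d\gamma_0(x,y). \tag{2}
$$

Here $\gamma_0$ has first marginal $\mu_0$ and $\gamma_1$ has second marginal $\mu_1$. We only need competitors whose two measures are mutually absolutely continuous. We assume neither convexity of $c$ nor a bound on distances.

**Admissible Penalties.** Let $\Psi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with minimum $0$. We call $\Psi$ *admissible* if

$$
H(\phi)=\sup_g\{g\phi-\tfrac12\Psi(g)\}
$$

is finite and real analytic on $\mathbb R$, with $H''>0$. Then $H(0)=0$, the preferred rate is $g_0=H'(0)$, and $H(\phi)\ge g_0\phi$. Moreover, $\Psi=\infty$ outside the closure of the open interval $I=H'(\mathbb R)$.

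The four convex penalties compared by Ying et al. (2026a) are admissible:

| Penalty | $H(\phi)$ |
|---|---|
| Quadratic, $\delta^2(g-g_0)^2$ (WFR if $g_0=0$) | $g_0\phi+\phi^2/(2\delta^2)$ |
| Only-growth | $e^\phi-1$ |
| Only-death | $e^{-\phi}-1$ |
| No preference | $\cosh\phi-1$ |

**Lineage Records.** A *record* $(\mu_0,T,r)$ consists of a finite measure $\mu_0$, a Borel fate map $T$ and an integrable clone size $r>0$. Unit mass at $x$ becomes mass $r(x)$ at $T(x)$. We set

$$
\mu_1=T_\#(r\mu_0),\qquad \gamma_0=(\mathrm{id},T)_\#\mu_0,\qquad \gamma_1=(\mathrm{id},T)_\#(r\mu_0),\qquad d(x)=|T(x)-x|.
$$

We say that $\Psi$ *explains* the record if $(\gamma_0,\gamma_1)$ minimizes (2) with finite cost and $\mu_0$-almost every clone has a travelling Dirac.

The record of any family of surviving clones in an optimal flow of (1) is explained. Otherwise we could replace those clones by cheaper paths with the same endpoint measures, and Jensen's inequality would give a cheaper flow.

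The record is *nondegenerate* if there is a ball $U$ on which:

- $\mu_0$ is equivalent to Lebesgue measure, $r$ is $C^2$, and $T$ is a $C^2$ diffeomorphism onto its image;
- $d>0$, and $\nabla d$ and $\nabla r$ are linearly independent.

These conditions involve only the data. On $U$ we write $\mathbf e(x)=(T(x)-x)/d(x)$.

## 4 Characteristics and Conservation Laws

Throughout, penalties are admissible. Consider the system

$$
\dot\phi=w-H(\phi),\qquad \dot w=-2H'(\phi)w,\qquad \dot m=H'(\phi)m,\qquad (\phi,w,m)(0)=(a,w_0,1). \tag{3}
$$

For $w_0>0$, its *characteristic* is the straight path with mass $m$ and speed $\sqrt{2w}$. We regard

$$
b=\phi(1),\qquad r=m(1),\qquad d=\int_0^1\!\sqrt{2w}\,\mathrm dt,\qquad p=\sqrt{2w_0},\qquad E=w_0+H(a)
$$

as functions of $(a,w_0)$.

**Proposition 4.1.**

1. *The functions $b,r$ are analytic on a connected open set $\Omega$ containing the half-plane $\{w_0>0\}$ and the origin. The function $d$ is analytic on the half-plane. At the origin $b=0$ and $\partial b/\partial w_0>0$, so $(a,b)$ are local coordinates there.*
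2. *On $\Omega$, and on the half-plane, respectively,*
$$E=w_0/r+rH(b), \tag{4}$$
$$r\nabla b-\nabla a=p\nabla d. \tag{5}$$
*The action of a characteristic is $rb-a$.*
3. *Every travelling Dirac with $d>0$ and $\log r\in I$ is a characteristic.*

See A.1 for the proof. A *branch* is an analytic local inverse of $(a,w_0)\mapsto(d,r)$, defined on a disc. A record and a branch turn $a,b,p$ into functions of $x$, by evaluation at $(d(x),r(x))$.

**Proposition 4.2.** *Let $\Psi$ explain a nondegenerate record. Up to a null set, $U$ is a countable union of compact sets $A$, each with a branch for which $\nabla_xa=p\,\mathbf e$ almost everywhere on $A$.*

The proof, in A.2, requires neither dual attainment nor uniqueness of travelling Diracs.

Identity (4) is conservation of energy. The next theorem, which is the core of the paper, restricts further laws of this kind.

**Theorem 4.3.** *Let $\alpha,\beta$ be analytic near $0$ and let $\varepsilon\in\mathbb R$. Suppose that, near the origin,*

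$$
\alpha(a)-r\beta(b)=\varepsilon E. \tag{6}
$$

*If $\beta(0)\ne0$, or if $\varepsilon g_0\neq0$, then $H$ is quadratic and $\alpha,\beta$ are affine.*

See A.3 for the proof.

## 5 Identifying the Growth Penalty

### 5.1 Identification from One Experiment

An unknown sampling depth multiplies all clone sizes by a constant $\kappa$. In particular, an injective fate map and the two *normalized* snapshots determine $r$ up to such a constant, by change of variables.

**Theorem 5.1.** *Let $\Psi$ explain a nondegenerate record $(\mu_0,T,r)$, and let $\kappa>0$. A penalty $\tilde\Psi$ explains $(\mu_0,T,\kappa r)$ if and only if one of the following holds:*

- *(a) $\kappa=1$ and $\tilde\Psi(g)=\Psi(g)+Cg$ for a constant $C$;*
- *(b) $\Psi(g)=\delta^2(g-g_0)^2$ and $\tilde\Psi(g)=\delta^2(g-\tilde g_0)^2$, with the same $\delta$.*

See A.4 for the proof. The linear term in (a) changes (1) only by a constant.

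The normalization $\min\tilde\Psi=0$ leaves at most one alternative to $\Psi$ in case (a). Indeed, $\tilde H=H(\cdot+a_*)$ for a zero $a_*$ of the strictly convex function $H$.

- For only-growth, only-death and no preference, $H$ has a single zero. The penalty and the true population growth are then determined outright.
- For $H=q_2(e^\phi-1)+q_0(e^{-\phi}-1)$, with division rate $q_2>0$ and death rate $q_0>0$, the alternative swaps the two rates. This is the classical duality between supercritical and subcritical branching.

The special role of quadratics can be seen in a formula. Solve (4) for $H(b)$, apply $r\partial_a$ and then $\partial_b$, in the coordinates $(a,b)$. The result is

$$
H(a)\,\partial_a\partial_b\log r=\partial_b\Big(r\,\partial_a\frac{(r-1)w_0}{r^2}\Big).
$$

This expresses $H$ through endpoint quantities wherever $\partial_a\partial_b\log r\ne0$. By Theorem 4.3 and (10) below, that coefficient vanishes identically exactly for quadratic penalties.

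**Corollary 5.2.** *In the setting of Theorem 5.1, suppose neither (a) nor (b) holds. Then, for a set of pairs $(x,x')$ of positive $\mu_0\otimes\mu_0$ measure, $\tilde\Psi$ does not explain the two-clone record $(\delta_x+\delta_{x'},T,\kappa r)$.*

See A.5 for the proof. Hence the probability that independently sampled clones contain no such pair decays exponentially in their number.

### 5.2 The Quadratic Exception

**Proposition 5.3.** *Fix $g_0\in\mathbb R$ and $\kappa>0$. Let $f>0$ solve $\ddot f=g_0^2f/4$ with $f(0)=1$ and $f(1)=\sqrt\kappa$. Put $Z=\int_0^1f^{-2}$ and $\tau(t)=Z^{-1}\int_0^tf^{-2}$. Then*

$$
(x,m)\longmapsto\big(x\circ\tau,\ f^2\cdot(m\circ\tau)\big)
$$

*maps the travelling Diracs of $\delta^2g^2$ bijectively to those of $\delta^2(g-g_0)^2$. The first penalty explains $(\mu_0,T,r)$ if and only if the second explains $(\mu_0,T,\kappa r)$.*

See A.6 for the proof. Shifting the minimum of a quadratic penalty thus changes the intermediate dynamics, but changes no fate and no clone size.

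### 5.3 Fate Maps of Radial Costs

An entropy-transport problem combines a cost $h(|x-y|)$ with penalties on the marginals of a plan. Its optimal plan is an ordinary optimal plan between its own marginals. WFR has this form, with $h(d)=-2\log\cos(d/2\delta)$, and this is why Sinkhorn scaling applies to it. Ying et al. (2026a) remark, without proof, that this reduction is special to quadratic penalties. The obstruction already appears in a single fate map.

**Theorem 5.4.** *Let $\Psi$ explain a nondegenerate record. Let $h$ be $C^3$, with $h'\ne0$, on a neighbourhood of $d(U)$. If the graph of $T|_U$ is cyclically monotone for the cost $h(|x-y|)$, then $\Psi$ is quadratic.*

See A.7 for the proof.

### 5.4 The Role of Dimension

**Proposition 5.5.** *Let $\Phi$ be a smooth, compactly supported solution of*

$$
\partial_t\Phi+\tfrac12|\nabla\Phi|^2+H(\Phi)=0\quad\text{on }[0,1]\times\mathbb R^n.
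$$

*Such a solution exists for every initial value $\Phi_0\in C_c^\infty$ of sufficiently small $C^2$ norm. For every $\mu_0$, the record generated by $u=\nabla\Phi$ and $g=H'(\Phi)$ is explained by $\Psi$. It is nondegenerate if $\nabla\Phi_0$ and $D^2\Phi_0\nabla\Phi_0$ are linearly independent at some point near which $\mu_0$ has a positive density.*

See A.8 for the proof. For $n\ge2$, this independence is an open and dense condition on $\Phi_0$. For $n=1$ it is impossible, and identifiability itself fails.

**Theorem 5.6.** *For every non-quadratic $\Psi$ there is a record on an interval, with $\mu_0$ uniform, $T,r$ smooth and $T(x)>x$, that is explained both by $\Psi$ and by a WFR penalty $\delta^2g^2$.*

See A.9 for the proof.

## 6 Conclusion

Fates and relative clone sizes from one nondegenerate experiment determine an analytic growth penalty up to a linear term, together with the true population growth. The quadratic family is the only exception. The same family is singled out by having fates that do not depend on sampling depth, and by having fate maps that are optimal for a radial cost.

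The results have three limitations. First, they concern uniqueness from exact data in the deterministic model, and give no stability under noise or diffusion. Second, analyticity is what extends the conclusion to growth rates that never occur in the experiment. Some such assumption is needed, since raising $\Psi$ at unused rates preserves optimality. Third, the sampling depth is a single constant. We do not know whether identification survives a capture bias that depends on cell state.

## A Proofs

We use three standard facts. A nonzero analytic function on a connected open set has a null zero set. A submersion pulls null sets back to null sets. Two $C^1$ functions that agree on a set have equal gradients almost everywhere on it.

We write $O_k$ for an analytic germ vanishing to order at least $k$ at the origin, and put

$$
R=e^{g_0},\qquad \theta=\int_0^1e^{-g_0t}\,\mathrm dt,\qquad \omega=H''(0)>0.
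$$

### A.1 Proof of Proposition 4.1

*Parts 1 and 2.* Differentiation shows that $m^2w$ and $m(w+H(\phi))$ are constant along (3). This gives (4).

For $w_0>0$ it also gives $w+H(\phi)=E\sqrt{w/w_0}$. Since $H(\phi)\ge g_0\phi$, first $w$ and then $|H(\phi)|$ are bounded by a constant times $1+|\phi|$. Hence the solution exists on $[0,1]$. It also exists for data in a disc about the origin, because $(\phi,w)=(0,0)$ is a rest point. Let $\Omega$ be the union of the half-plane and this disc. Solutions depend analytically on their data.

Put $s(t)=\theta^{-1}\int_0^te^{-g_0t'}\mathrm dt'$. Linearizing (3) at the rest point gives

$$
\phi(t)=e^{-g_0t}\big(a+\theta s(t)w_0\big)+O_2,\qquad Rb=a+\theta w_0+O_2. \tag{7}
$$

At the origin, therefore, $r=R$ and $\partial b/\partial w_0=\theta/R>0$.

Since $\frac12\Psi(H'(\phi))=\phi H'(\phi)-H(\phi)$, the integrand of the action is $\frac{\mathrm d}{\mathrm dt}(m\phi)$. So the action is $rb-a$. With gradients taken in $(a,w_0)$,

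$$
\frac{\mathrm d}{\mathrm dt}(m\nabla\phi)=m\nabla w=p\,\nabla\sqrt{2w},
$$

and integration gives (5).

*Part 3.* Let $(x,m)$ be a travelling Dirac. By Cauchy–Schwarz, $m\dot x$ is a constant vector, which is nonzero because $d>0$. Thus $w=|\dot x|^2/2$ is continuous and positive, and $m^2w$ is constant.

We claim that $\dot\phi=w-H(\phi)$ has a solution on $[0,1]$ with $\Lambda:=\int_0^1H'(\phi)\,\mathrm dt=\log r$. By comparison, the initial values of solutions defined on all of $[0,1]$ form an interval, on which $\Lambda$ is continuous. It suffices to find values of $\Lambda$ on both sides of $\log r$.

Solutions with $\phi(0)\ge0$ stay nonnegative, and they exist on $[0,1]$ because $\dot\phi\le w-g_0\phi$. Along them $H'(\phi)\ge g_0$. If all of them had $\Lambda\le\log r$, then

$$
\frac{\partial\phi(t)}{\partial\phi(0)}=\exp\Big(-\int_0^tH'(\phi)\Big)\ge \frac{e^{-|g_0|}}r.
$$

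So $\phi\to\infty$ uniformly as $\phi(0)\to\infty$. Then $\Lambda\to\sup I>\log r$, a contradiction.

Likewise, solutions with $\phi(1)\le0$ exist on $[0,1]$, are nonpositive and have $H'(\phi)\le g_0$. If all of them had $\Lambda\ge\log r$, then $\partial\phi(t)/\partial\phi(1)\ge re^{-|g_0|}$. Letting $\phi(1)\to-\infty$ would give $\Lambda\to\inf I<\log r$. This proves the claim.

For any mass profile $l$ from $1$ to $r$, Fenchel's inequality gives

$$
\mathcal A(x,l)\ge\int_0^1\big(lw+\dot l\phi-lH(\phi)\big)\mathrm dt=r\phi(1)-\phi(0),
$$

with equality exactly when $\dot l=H'(\phi)l$. That profile ends at $r$ because $\Lambda=\log r$, so it equals $m$. Finally, constancy of $m^2w$ gives $\dot w=-2H'(\phi)w$. $\square$

### A.2 Proof of Proposition 4.2

Finite cost forces $\log r\in\bar I$ almost everywhere. The critical values of $(a,w_0)\mapsto(d,r)$ are null by Sard's theorem, and $x\mapsto(d(x),r(x))$ is a submersion on $U$. Hence, for almost every $x\in U$, we have $\log r(x)\in I$ and $(d(x),r(x))$ is a regular value. By Proposition 4.1, the travelling Dirac of $x$ then lies on one of countably many branches.

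Let $\hat c=rb-a$ be the action of a branch on its disc $V$. Then $c\le\hat c$ on $V$, and (5) gives

$$
\partial_d\hat c=p,\qquad \partial_r\hat c=b.
$$

Up to a null set, $U$ is a countable union of compact sets $A$ of positive measure, on each of which $c=\hat c$ for one branch. After subdividing, we may assume that $(|x-T(x')|,r(x''))\in V$ for all $x,x',x''\in A$.

Fix $x_1,x_2$ in the support of $\mu_0|_A$ and put $\varrho=r(x_2)$. Let $\nu_i=f_i\mu_0$ be the normalized restriction of $\mu_0|_A$ to a small ball about $x_i$. For small $t>0$ define

$$
\begin{aligned}
\gamma_0^t&=(\mathrm{id},T)_\#\big((1-tf_1)\mu_0\big)+t\,\nu_1\otimes T_\#\nu_2,\\
\gamma_1^t&=(\mathrm{id},T)_\#\big((r-t\varrho f_2)\mu_0\big)+t\varrho\,\nu_1\otimes T_\#\nu_2.
\end{aligned}
$$

This is a competitor in (2). The product measure is singular to the graph of $T$, since $T_\#\nu_2$ has no atoms.

The function $(m_0,m_1)\mapsto m_0\hat c(d,m_1/m_0)$ has partial derivatives $-a$ and $b$. Bound the competitor's cost by using $\hat c$ over $A$, differentiate at $t=0$, and then shrink the balls. Optimality gives

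$$
F(x_1,x_2):=a(x_1)-r(x_2)b(x_2)+\hat c\big(|x_1-T(x_2)|,r(x_2)\big)\ge0. \tag{8}
$$

The function $F$ is $C^1$ and vanishes on the diagonal. At a density point $x$ of $A$, the gradient of $F(\cdot,x)$ must therefore vanish. That gradient is $\nabla_xa-p\,\mathbf e$. $\square$

### A.3 Proof of Theorem 4.3

We use $(a,b)$ as coordinates. Put $z=e^{-g_0t}=1-(1-1/R)s$, so that $\mathrm dt=\theta\,\mathrm ds/z$. By (7),

$$
\phi(t)=z\big((1-s)a+sRb\big)+O_2,\qquad \theta E=Rb-a/R+O_2. \tag{9}
$$

*Step 1: the quadratic model.* Let $H^0=g_0\phi+\omega\phi^2/2$, and mark the corresponding functions of $(a,b)$ with a superscript $0$. In this model $y=m\phi$ satisfies

$$
\dot y=-g_0y+E^0,\qquad \dot m=g_0m+\omega y.
$$

The first equation makes $y$ affine in $s$. Integrating both equations gives

$$
r^0b=a/R+\theta E^0,\qquad r^0(2-\omega\theta Rb)=R(2+\omega\theta a). \tag{10}
$$

A linear combination of these identities yields affine functions $\alpha^0,\beta^0$ with $\beta^0(0)=\beta(0)$ and $\alpha^0(a)-r^0\beta^0(b)=\varepsilon E^0$.

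Write $\Delta$ for the difference between a quantity and its model. Subtracting from (6),

$$
\Delta\alpha(a)-r\,\Delta\beta(b)=\beta^0(b)\,\Delta r+\varepsilon\,\Delta E,\qquad \Delta\beta(0)=0. \tag{11}
$$

Suppose the right side is $O_k$. Setting $b=0$ gives $\Delta\alpha=O_k$, and then $\Delta\beta=O_k$. Consequently:

$(*)$ *If the right side of (11) is $O_k$, its terms of degree $k$ contain no mixed monomial $a^ib^j$ with $i,j\ge1$.*

If $H=H^0$, the right side vanishes and the same argument gives $\alpha=\alpha^0$ and $\beta=\beta^0$. It remains to exclude $H\ne H^0$.

*Step 2: the first non-quadratic term.* If $H\ne H^0$, analyticity gives $(\Delta H)'=\eta\phi^N+O_{N+1}$ with $N\ge2$ and $\eta\ne0$.

The two vector fields for $(\phi,w)$ agree up to $O_{N+1}$. So do their flows, and so do the inverses of the maps $(a,w_0)\mapsto(a,b)$. Hence $\Delta\phi(t)$ and $\Delta E$ are $O_{N+1}$. From $\log r=\int_0^1H'(\phi)\,\mathrm dt$ and (9),

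$$
\Delta r=R\theta\eta\,Q(a,Rb)+O_{N+1},\qquad
Q(X,Y)=\int_0^1z^{N-1}\big((1-s)X+sY\big)^N\mathrm ds. \tag{12}
$$

Write $Q=\sum_{j=0}^NQ_jX^{N-j}Y^j$. Every $Q_j$ is positive.

*Step 3: the case $\beta(0)\ne0$.* The right side of (11) is $O_N$, and its leading part is a nonzero multiple of $Q(a,Rb)$. Since $N\ge2$ and $Q_1>0$, this contradicts $(*)$.

*Step 4: the case $\beta(0)=0$ and $\varepsilon g_0\ne0$.* Now $R\ne1$, and the right side of (11) is $O_{N+1}$. Identity (4) can be written as $(r-1)E=r^2H(b)-H(a)$. Subtracting its model version,

$$
(r-1)\Delta E=\big[(r+r^0)H^0(b)-E^0\big]\Delta r+r^2\Delta H(b)-\Delta H(a).
$$

Modulo $a^{N+1}$ and $b^{N+1}$, the degree $N+1$ part of the right side of (11) is therefore $R\theta\eta\,\ell(a,b)\,Q(a,Rb)$ for a linear form $\ell$. By (9), the coefficient of $a$ in $\ell$ is $\varepsilon/(R\theta(R-1))\ne0$.

By $(*)$, there is a real $\sigma$ such that $(X-\sigma Y)Q(X,Y)$ has no mixed monomial. That is, $Q_j=Q_0\sigma^j$ for $0\le j\le N$.

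On the other hand,

$$
\binom Nj\int_0^1s^{i+j}(1-s)^{N-j}\,\mathrm ds=\frac{N!}{(N+i+1)!}\,(j+1)\cdots(j+i).
$$

Since $R\ne1$, the polynomial $z^{N-1}$ has degree exactly $N-1$ in $s$. So $Q_j$ is a polynomial in $j$ of degree exactly $N-1\ge1$.

Its $N$th finite difference, $Q_0(\sigma-1)^N$, vanishes, and hence $\sigma=1$. The polynomial then takes the same value at $N+1$ points, which contradicts its degree. $\square$

### A.4 Proof of Theorem 5.1

In case (a), the action of each path changes by $C(m(1)-m(0))/2$. So travelling Diracs and minimizers of (2) are unchanged. Case (b) is sufficient by Proposition 5.3, applied twice. We now prove necessity, using tildes for the quantities attached to $\tilde\Psi$.

*Step 1: the potentials agree up to scaling and shifts.* Apply Proposition 4.2 to both records, and choose sets $A,\tilde A$ whose intersection has positive measure. Take a disc $V$ about the image $(d,r)$ of a density point of $A\cap\tilde A$, on which both branches are defined. The second branch is evaluated at $(d,\kappa r)$.

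Put $\lambda=\tilde p/p>0$. Almost everywhere on $A\cap\tilde A$ we have $\nabla_x\tilde a=\lambda\nabla_xa$. Since $\nabla d$ and $\nabla r$ are independent, $\nabla\tilde a=\lambda\nabla a$ holds in the variables $(d,r)$ on a non-null subset of $V$. By analyticity it holds on all of $V$. Applying (5) to both penalties then gives $\kappa\nabla\tilde b=\lambda\nabla b$.

Taking curls shows that $\nabla\lambda$ is parallel to both $\nabla a$ and $\nabla b$. These two vectors are independent on a dense set, because $\partial b/\partial w_0$ is a nonzero analytic function on $\Omega$. Thus $\lambda$ is constant. There are therefore constants $a_*,b_*$ such that

$$
\tilde b(\lambda a+a_*,\lambda^2w_0)=\frac\lambda\kappa\, b(a,w_0)+b_*,\qquad
\tilde r(\lambda a+a_*,\lambda^2w_0)=\kappa\, r(a,w_0) \tag{13}
$$

on an open set. By analyticity, (13) holds on the whole half-plane.

*Step 2: a second conservation law.* Define

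$$
\alpha(a)=\tilde H(\lambda a+a_*)-\lambda^2H(a),\qquad
\beta(b)=\kappa\tilde H\Big(\frac\lambda\kappa b+b_*\Big)-\frac{\lambda^2}\kappa H(b).
$$

The definition of the energy gives $\tilde E=\lambda^2E+\alpha(a)$. Identity (4) for both penalties gives $\tilde E=\lambda^2E/\kappa+r\beta(b)$. Hence (6) holds on the half-plane, with

$$
\varepsilon=\lambda^2(1/\kappa-1).
$$

Both sides of (6) are analytic on $\Omega$, so it also holds near the origin.

Whenever Theorem 4.3 applies, $H$ is quadratic and $\alpha$ is affine. Then $\tilde H$ is quadratic with $\tilde H''=H''$, which is (b). This settles the case $\beta(0)\ne0$.

*Step 3: the case $\beta(0)=0$.* Evaluating (6) at the origin gives $\tilde H(a_*)=0$. Replace $\tilde\Psi$ by $\tilde\Psi-2a_*g$. This penalty is admissible, with Hamiltonian $\tilde H(\cdot+a_*)$, and the replacement does not affect the conclusion. So we may assume $a_*=0$. Letting $(a,w_0)\to0$ in (13) gives

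$$
b_*=0,\qquad e^{\tilde g_0}=\kappa e^{g_0}.
$$

Suppose $\kappa\ne1$. Then one of $g_0,\tilde g_0$ is nonzero. Exchanging the two penalties replaces $(\lambda,\kappa)$ by $(1/\lambda,1/\kappa)$ in (13), so we may assume $g_0\ne0$. Since $\varepsilon\ne0$, Theorem 4.3 applies and gives (b).

Suppose $\kappa=1$. Then $\varepsilon=0$, and setting $b=0$ in (6) gives $\alpha\equiv0$. That is, $\tilde H(\lambda a)=\lambda^2H(a)$. Moreover $\tilde g_0=g_0$, so the two systems share $R$ and $\theta$. Differentiating the first identity of (13) in $w_0$ at the origin gives $\lambda^2\theta/R=\lambda\theta/R$. Hence $\lambda=1$ and $\tilde H=H$, which is (a). $\square$

### A.5 Proof of Corollary 5.2

The necessity proof in A.4 uses only the conclusion of Proposition 4.2. That conclusion must therefore fail for $\tilde\Psi$ and $(\mu_0,T,\kappa r)$. By A.2, this can happen in only two ways.

The first is that a set of clones of positive measure has no travelling Dirac. No pair containing such a clone is explained.

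The second is that (8) fails at two support points of some $A$. By continuity, $F<0$ on a subset of $A\times A$ of positive measure. For each such pair, the competitor of A.2 with $\nu_1=\delta_x$ and $\nu_2=\delta_{x'}$ lowers the cost of the two-clone record. $\square$

### A.6 Proof of Proposition 5.3

The transformation is a bijection of paths. It fixes $x(0)$, $x(1)$ and $m(0)$, and multiplies $m(1)$ by $\kappa$.

The new growth rate is $\tilde g=2\dot f/f+\dot\tau g$. Here and below, $g=\dot m/m$ and $m$ are evaluated at $\tau(t)$. Using $4\ddot f=g_0^2f$,

$$
f^2m(\tilde g-g_0)^2=f^2\dot\tau^2mg^2+\frac{\mathrm d}{\mathrm dt}\Big[(4f\dot f-2g_0f^2)\,m\Big].
$$

The kinetic term is also multiplied by $f^2\dot\tau^2=\dot\tau/Z$. So the new action is $\mathcal A/Z+K_0m(0)+K_1m(1)$, with constants $K_0,K_1$ that do not depend on the path.

Travelling Diracs therefore correspond, and

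$$
\tilde c(d,\kappa r)=c(d,r)/Z+K_0+K_1r.
$$

Under $(\gamma_0,\gamma_1)\mapsto(\gamma_0,\kappa\gamma_1)$, the objective (2) changes by a positive factor and by a constant fixed by the marginals. $\square$

### A.7 Proof of Theorem 5.4

Shrink $U$ so that the cost is $C^3$ on $U\times T(U)$. A cyclically monotone set for a real-valued cost admits a potential (Rüschendorf, 1996). Here this means a function $v:U\to\mathbb R$ with

$$
v(x)+h(|x-T(x')|)\ge v(x')+h(|x'-T(x')|)\qquad\text{for all }x,x'\in U.
$$

Using this inequality in both orders, together with continuity of $T$, gives $\nabla v=h'(d)\,\mathbf e$.

Take a set $A$ of positive measure from Proposition 4.2. Almost everywhere on $A$, the $C^1$ fields $\nabla v$ and $(h'(d)/p)\nabla_xa$ agree, so their curls agree. Hence $\nabla(h'(d)/p)$ is parallel to $\nabla a$ on a set of $(d,r)$ of positive measure.

Near almost every point of this set, $(a,b)$ are coordinates. In them, (5) reads $d_a=-1/p$ and $d_b=r/p$. Thus $\partial_b(h'(d)d_a)=0$ on a set of positive measure. Equivalently,

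$$
\Theta:=\frac{d_{ab}}{d_ad_b}=-\frac{h''(d)}{h'(d)}
$$

there. Comparing gradients gives $\Theta_bd_a-\Theta_ad_b=0$ almost everywhere on that set. Since $r=-d_b/d_a$,

$$
\partial_a\partial_b\log r=\partial_b(\Theta d_a)-\partial_a(\Theta d_b)=\Theta_bd_a-\Theta_ad_b.
$$

So $\partial_a\partial_b\log r$ vanishes on a set of positive measure.

Written in the variables $(a,w_0)$ and multiplied by $(\partial b/\partial w_0)^3$, this expression is analytic on $\Omega$. It therefore vanishes identically. Near the origin we obtain $r=\alpha(a)/\beta(b)$, with $\alpha,\beta$ analytic and $\beta(0)\ne0$. Theorem 4.3 applies with $\varepsilon=0$. $\square$

### A.8 Proof of Proposition 5.5

The characteristic equations are

$$
\dot x=u,\qquad \dot u=-H'(\phi)u,\qquad \dot\phi=|u|^2/2-H(\phi),
$$

with initial data $(\phi,u)=(\Phi_0,\nabla\Phi_0)$. With $w=|u|^2/2$ they reduce to (3). If $\|\Phi_0\|_{C^2}$ is small, the maps $x(0)\mapsto x(t)$ are $C^1$-close to the identity and equal to it outside the support of $\Phi_0$. The method of characteristics then gives the smooth solution.

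Along any path, with $g=\dot m/m$, Fenchel's inequality gives

$$
\frac{\mathrm d}{\mathrm dt}(m\Phi)=m\big(g\Phi-H(\Phi)+\dot x\cdot\nabla\Phi-\tfrac12|\nabla\Phi|^2\big)\le\tfrac12m\big(|\dot x|^2+\Psi(g)\big),
$$

with equality along the flow. So $c(|x-y|,\varrho)\ge\varrho\,\Phi(1,y)-\Phi_0(x)$ for all $x,y,\varrho$, and the paths of the flow attain equality. Integrating against any competitor shows that the record is explained.

Finally, $T$ is a diffeomorphism, and $(d,r)$ is the image of $(a,w_0)=(\Phi_0,|\nabla\Phi_0|^2/2)$ under the endpoint map. The hypothesis says that $x\mapsto(a,w_0)$ is a submersion near some point.

Near the origin of $\Omega$ we have $d^2=2w_0(\int_0^1m^{-1})^2=2\theta^2w_0+O_2$. At the origin, (7) gives $\partial\log r/\partial a=\omega\theta$ at fixed $w_0$. So the analytic Jacobian of $(a,w_0)\mapsto(d,r)$ is nonzero on an open dense subset of the half-plane. This gives a ball on which the record is nondegenerate. $\square$

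### A.9 Proof of Theorem 5.6

*Step 1: a nonvanishing determinant.* Regard $L=\log r$ and $d$ as functions of $(a,p)$, and put

$$
\Xi=(2+p\,d_a)L_p-p\,d_pL_a.
$$

We claim that $\Xi\ne0$ at points with $p>0$ arbitrarily close to the origin. By (5),

$$
\Xi\,\mathrm da\wedge\mathrm dp=(\mathrm da+r\,\mathrm db)\wedge\mathrm dL.
$$

If the claim failed, we would have $r_b=rr_a$ in the coordinates $(a,b)$ near the origin. By (10), $r^0$ satisfies the same equation. Subtracting and taking the terms of degree $N-1$, using (12), gives $\partial_YQ=\partial_XQ$.

This says that $z^{N-1}(2s-1)$ is orthogonal on $[0,1]$ to every polynomial of degree at most $N-1$. Testing against $2s-1$ gives a contradiction.

*Step 2: the record.* Choose such a point $(a_1,p_1)$ close to the origin. There $L_a>0$ and $2+p\,d_a>0$. For $\delta>d/\pi$, let $h(d)=-2\log\cos(d/2\delta)$. As $\delta$ varies, $h'(d)=\delta^{-1}\tan(d/2\delta)$ takes every positive value. Fix $\delta$ so that $h'(d)=pL_a/(2+p\,d_a)$ at $(a_1,p_1)$.

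Near $x=0$, solve

$$
a'=p,\qquad \big(L_p-h'(d)d_p\big)p'=h'(d)(2+p\,d_a)-pL_a,\qquad (a,p)(0)=(a_1,p_1).
$$

At $x=0$ the coefficient of $p'$ is $\Xi/(2+p\,d_a)\ne0$, and $p'(0)=0$. So $a(x)$ has the small 2-jet $(a_1,p_1,0)$, and it agrees near $0$ with some $\Phi_0\in C_c^\infty$ of small $C^2$ norm.

By Proposition 5.5, $\Psi$ explains the resulting record on a small interval $U$. The map $T=x+d$ is increasing, and the differential equation says

$$
(\log r)'=(2+d')\,h'(d). \tag{14}
$$

*Step 3: WFR explains the same record.* Shrink $U$ so that $0<y-x<\pi\delta$ on $U\times T(U)$. At these distances the WFR cost is attained, and it equals (Chizat et al., 2018a)

$$
c_{\rm WFR}(d,\varrho)=2\delta^2\big(1+\varrho-2\sqrt\varrho\,e^{-h(d)/2}\big).
$$

Define $v_0(x)=\frac12(\log r-h(d))$ and $v_1(T(x))=\frac12(-\log r-h(d))$. By (14), $v_0'=h'(d)$.

Since $h$ is convex and $T$ is increasing, the function $x\mapsto v_0(x)+h(y-x)$ is minimized where $T(x)=y$. Its minimum value is $-v_1(y)$. The arithmetic–geometric mean inequality now gives

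$$
c_{\rm WFR}(y-x,\varrho)\ge2\delta^2\big[(1-e^{v_0(x)})+\varrho\,(1-e^{v_1(y)})\big],
$$

with equality on the record. The integral of the right side depends only on $\mu_0$ and $\mu_1$. Hence the record minimizes (2) for $\delta^2g^2$. $\square$
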